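# Exactness Forces Conditioning: Lower Bounds for Inference After Active Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-ADC inference gives confidence intervals after active data collection (ADC) whose unconditional coverage is exactly $1-\alpha$ for every black-box function. It does so by conditioning on the entire run, which this goal does not appear to require. We show that much of this conditioning is unavoidable when the target is the true value of the best observed point. For every piecewise-constant algorithm that does not repeat queries, exact unconditional coverage implies exact coverage given the set of queried points. Under an anchoring condition, which we verify for GP-UCB and TPE with small initial designs, every exact interval has infinite expected length under every black-box function. The post-ADC interval attains the optimal tail rate. We also determine the best worst-case length of an exact interval up to polynomial factors: with $N$ distinct queries among $M$ candidates, it is $\binom{M-1}{N-1}$.

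## 1 Introduction

When an optimizer chooses its own evaluation points, the responses that steer the search are also used to assess its result. Nishino, Shiraishi, Katsuoka and Takeuchi [1] study inference in this setting. They call an interval $C$ for a data-driven target $\Delta$ valid if
$$
\mathbb P_f(\Delta\in C)=1-\alpha\qquad\text{for every black-box function } f. \tag{1}
$$
Their Theorem 5.2 achieves (1) by conditioning on the trajectory, the selected target and a nuisance statistic. Since (1) is unconditional, one might hope to drop the conditioning and obtain much shorter intervals.

We examine this hope for the true value of the point with the largest response. With two fixed queries it is justified, because the naive interval already satisfies (1). Now let the sign of the first response choose between two locations for the second query, as in the toy example of [1, Appendix D.1]. We prove that *every* interval satisfying (1) then has infinite expected length. The same happens for GP-UCB with any budget on a sufficiently fine grid.

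**Related work.** Post-ADC inference builds on conditional selective inference [2, 3]. Kivaranovic and Leeb [4] showed that the usual truncated-normal interval has infinite expected length when the truncation set is bounded on one side. The closest result to ours is due to Hoff and Tokdar [5]. For the best of several normal populations, they proved infinite expected length for every procedure with exact coverage *given the winner*. Chen and Andrews [6] characterize optimal inference in batched experiments *given the design*. These results assume conditional coverage, whereas we derive it from (1).

Deriving conditional from unconditional exactness by completeness goes back to Lehmann and Scheffé [7]. That argument does not apply directly here, because each coordinate of $f$ is the target on some outcomes and a nuisance on others. The two-population example of Benjamini, Hechtlinger and Stark [8] shows that its conclusion can fail. The hybrid intervals of Andrews, Kitagawa and McCloskey [9] have bounded length, but they allow slight overcoverage.

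**Contributions.** First, in §4, we show that (1) forces conditioning on the visited set and, on anchored sets, also on the winner and the nuisance statistic. Second, in §5.1, we prove a sharp tail bound for all exact intervals, which implies infinite expected length. Third, in §5.2, we show that forgetting the order of the queries improves the worst-case length of post-ADC inference, and that no exact method improves it much further. All proofs are in Appendix A.

## 2 Active Data Collection

Let $\mathcal X$ have $M$ points and let $2\le N\le M$. The first query $x_1$ is fixed, and each later query is a deterministic function of the past. Any initial design or random seed is part of this rule. As in [1, Definition D.1], all algorithms are *piecewise constant*: given the earlier queries, the next query is constant on the cells of a finite polyhedral partition of the responses. We observe
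$$
Y_t=f(x_t)+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),
$$
where $f:\mathcal X\to\mathbb R$ is arbitrary.

**Example 1: TPE.** After $n$ queries, split them into the $\lceil\gamma n\rceil$ with the largest responses and the rest. The next query maximizes the ratio of the kernel density estimate of the first group to that of the second.

**Example 2: GP-UCB.** The next query maximizes $a_n=\hat f_n+\kappa s_n$. Here $\kappa>0$, and $\hat f_n$ and $s_n^2$ are the posterior mean and variance under a centered Gaussian process with kernel $k$.

An algorithm is *non-repeating* if it never queries a point twice. The non-repeating versions of these examples maximize over the unqueried points.

Let $\mathcal V=\{x_1,\dots,x_N\}$ be the *visited set*. For a set $S$ of $N$ distinct points, index the responses on $\{\mathcal V=S\}$ by location and call the resulting vector $Z_S$. Let $A_S\subset\mathbb R^S$ consist of the response vectors that make the algorithm query every point of $S$ exactly once, in any order. It is a finite union of polyhedra. On $\{\mathcal V=S\}$, the vector $Z_S$ determines the run and has density
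$$
\mathbf 1_{A_S}(z)\,\phi(z-f|_S), \tag{2}
$$
where $\phi$ is the standard normal density in the appropriate dimension. Let $W_i=\{z:z_i>z_j\text{ for all }j\ne i\}$ be the region where $i$ wins.

**Definition 2.1.** The set $S$ is *anchored* if $A_S$ has positive measure and, for some $j\in S$ and $c\in\mathbb R$,
$$
A_S\cap W_j\subset\{z_j>c\}.
$$

In words, one point of $S$ cannot win with an arbitrarily low response. A point that can never win also qualifies. In the toy example, the set visited when $Y_1\ge0$ is anchored.

**Proposition 2.1.** Let $\mathcal X_m=\{0,\frac1{m-1},\dots,1\}^d$. Each of the following algorithms has an anchored set.

(a) Non-repeating GP-UCB on any $\mathcal X$, with one initial point, provided $k\ge0$, $k(x,x)=1$ and $N\le M-|\mathcal F|$. Here $\mathcal F$ is the set of minimizers of $k(\cdot,x_1)$ on $\mathcal X\setminus\{x_1\}$.

(b) GP-UCB with repeats allowed, on $\mathcal X_m$ with a unit-variance RBF kernel, started at a grid point nearest to a fixed interior point of the cube. The budget, $\kappa$ and the length scale are arbitrary, and $m$ is sufficiently large.

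(c) Non-repeating TPE on $\mathcal X_m$ with $m>N$, a Gaussian kernel, $\gamma\le1/2$, and two interior initial points with different first coordinates.

## 3 Target of Inference and Validity Goal

Let $\hat t=\arg\max_tY_t$ and $\hat x=x_{\hat t}$. The target is $\Delta=f(\hat x)$, which is the top-$n$ target of [1, §3.2] with $n=1$.

A confidence set $C$ may be randomized and need not be an interval. We assume that the event $\{\theta\in C\}$ is jointly measurable, and write $|C|$ for Lebesgue measure. We call $C$ *exact* if it satisfies (1).

Let $\Phi^{\mathcal Z}_\theta$ be the distribution function of $\mathcal N(\theta,1)$ truncated to $\mathcal Z$. The post-ADC interval is
$$
C^{\rm ADC}=\{\theta:\alpha/2\le\Phi_\theta^{\mathcal Z}(Y_{\hat t})\le1-\alpha/2\}. \tag{3}
$$
Here $\mathcal Z$ contains the values of $Y_{\hat t}$ that preserve the trajectory and $\hat t$ when the other responses are held fixed.

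For a non-repeating algorithm one can condition on less. On $\{\mathcal V=S,\hat x=i\}$, put
$$
\mathcal Z=\{v:(v,Z_{S\setminus i})\in A_S\cap W_i\}.
$$
With this choice, (3) defines the *order-free interval* $C^{\rm set}$. Its one-sided version is $C^{\rm set,+}=\{\theta:\Phi^{\mathcal Z}_\theta(Y_{\hat t})\le1-\alpha\}$. Both are exact by (2).

Two known observations limit what a lower bound can say. Write $q_a$ for the upper $a$-quantile of $\mathcal N(0,1)$.

**Adaptivity matters.** For two fixed queries, $Y_{\hat t}\pm q_{\alpha/2}$ is exact [8]. Indeed, the map $(\varepsilon_1,\varepsilon_2)\mapsto(-\varepsilon_2,-\varepsilon_1)$ preserves the noise law and the winner, so $|\varepsilon_{\hat t}|$ has the law of $|\varepsilon_1|$.

**Equality matters.** Fix $0<\beta<\alpha$. Following the idea of [9], intersect the post-ADC interval of level $1-\alpha+\beta$ with $Y_{\hat t}\pm q_{\beta/(2N)}$. The result has bounded length and coverage in $[1-\alpha,1-\alpha+\beta]$.

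## 4 Conditioning Forced by Exact Coverage

### 4.1 Conditioning on the Visited Set

**Theorem 4.1.** For every non-repeating algorithm, every exact $C$ satisfies
$$
\mathbb P_f(\Delta\in C\mid\mathcal V)=1-\alpha\quad\text{a.s., for every }f.
$$

Thus overcoverage on one visited set can never offset undercoverage on another. The theorem needs no anchor and allows any initial design.

The restriction on repeats is necessary. Take $\mathcal X=\{1,2\}$, $N=2$ and $\alpha\le0.3$. Query point 1, and repeat it exactly when $|Y_1|>1$. Report $\mathbb R$ if point 2 is visited. Otherwise include $\theta$ with probability $(1-\alpha-p_\theta)/(1-p_\theta)$, where $p_\theta=\mathbb P(|\theta+\varepsilon_1|\le1)<0.7$. This set is exact but is not exact given $\mathcal V$.

### 4.2 Conditioning on the Winner and the Nuisance Statistic

**Theorem 4.2.** Let the algorithm be non-repeating, let $S$ be anchored and let $C$ be exact. For every $f$,
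$$
\mathbb P_f(\Delta\in C\mid\mathcal V,\hat x,Z_{\mathcal V\setminus\hat x})=1-\alpha\quad\text{a.s. on }\{\mathcal V=S\}.
$$
Moreover, for all $i\in S$ and $\theta<f(i)$,
$$
\mathbb P_f(\theta\in C,\ \mathcal V=S,\ \hat x=i)\ \ge\ \mathbb P_f(\theta\in C^{\rm set,+},\ \mathcal V=S,\ \hat x=i).
$$

If $S$ can be visited in only one order, this is precisely the conditioning of [1]. For example, take $N=3$ in Proposition 2.1(c). There are two visited sets. Each has one order, and each is anchored at the worse initial point. The one-sided post-ADC interval is then uniformly most accurate among all exact confidence sets.

## 5 Length of Exact Confidence Intervals

### 5.1 Tail Probability and Expected Length

The next theorem allows repeated queries and needs only one anchored set.

**Theorem 5.1.** Suppose the algorithm has an anchored set. Let $C$ be exact, with $|C|>0$ almost surely. Then, for every $f$,
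$$
\liminf_{\theta\to-\infty}|\theta|\,\mathbb P_f(\theta\in C)>0,
\qquad\text{and hence}\qquad \mathbb E_f|C|=\infty .
$$
The rate is sharp: $\mathbb P_f(\theta\in C^{\rm ADC})=O(1/|\theta|)$ for every algorithm and every $f$.

### 5.2 Worst-Case Length

Exactness also affects the typical length.

**Theorem 5.2.** Let $K=\binom{M-1}{N-1}\ge3$ and $\alpha<1/6$.

(a) There are a non-repeating algorithm and a function $f$ such that every exact $C$ satisfies
$$
\mathbb P_f\Big(|C|\ge\frac{(K-2)\log2}{2q_{\alpha/4}}\Big)\ge1-6\alpha .
$$

(b) For every non-repeating algorithm, every $f$ and every $\epsilon\in(0,1)$,
$$
\mathbb P_f\Big(|C^{\rm set}|\le\frac{8NK}{\epsilon}\log\frac{8NK}{\alpha\epsilon}\Big)\ge1-\epsilon .
$$

For $C^{\rm ADC}$, the proof of (a) also works with trajectories in place of sets, which replaces $K$ by $(N-1)!\,K$. Forgetting the order removes this factorial. For fixed $\alpha$ and $\epsilon$, any further worst-case gain is at most a factor $O(N\log(NK))$. When $M=2N$, the lower bound is exponential in $N$, whereas the conservative interval $Y_{\hat t}\pm q_{\alpha/(2N)}$ has length $O(\sqrt{\log N})$.

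## 6 Discussion and Limitations

The unconditional goal (1) already imposes much of the conditioning used in post-ADC inference. On anchored algorithms, finite expected length requires giving up exact equality or changing the experiment, for example by the randomization of [1, Appendix E].

Our results have three limitations. First, they concern the best observed point. We make no claim about top-$n$ averages with $n\ge2$ or about region contrasts. Second, they use exactness for all $f$, including functions with very large values. Third, we verified anchoring with one initial point for GP-UCB and two for TPE. For larger initial designs, such as the ten points used in the experiments of [1], Definition 2.1 must be checked before Theorem 5.1 is applied.

## Appendix A: Proofs

Fix a set $S$ of $N$ distinct points and identify it with $\{1,\dots,N\}$. Put $A=A_S$ and $\mu=f|_S$. Define
$$
g(z,\theta)=\mathbf 1_A(z)\,\mathbb P(\theta\in C\mid\mathcal V=S,Z_S=z),
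$$
$$
G(\mu)=\mathbb P_f(\Delta\in C,\mathcal V=S)=\sum_i\int_{W_i}g(z,\mu_i)\phi(z-\mu)\,dz .
$$
For bounded $\rho$, write $\mathsf H\rho(\mu)=\int\rho(z)\phi(z-\mu)\,dz$. We use four standard facts.

- **Completeness.** If $\mathsf H\rho\equiv0$, then $\rho=0$ a.e.
- **Compactness.** A bounded sequence in $L^\infty$ has a weak-* convergent subsequence, and its images under $\mathsf H$ converge pointwise along that subsequence.
- **Mixed differences.** Suppose $F$ is a sum of functions, each of which omits some coordinate. Let $\mu^{J,\mathbf t}$ be $\mu$ with $\mu_j$ replaced by $t_j$ for $j\in J$. Then
$$
\sum_{J\subset S}(-1)^{|J|}F(\mu^{J,\mathbf t})=0. \tag{4}
$$
- **Phragmén–Lindelöf** [10, §5.61]. Let a function be holomorphic on a closed sector of opening less than $\pi/r$, and be $O(e^{c|s|^r})$ there. Then any bound for its modulus on the two edges holds throughout the sector.

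### A.1 A Separation Lemma

The following lemma splits a coverage identity into one identity for each winner.

**Lemma A.1.** Let $S$ be anchored, and suppose $G=\mathsf H\rho$ with $\rho$ bounded. Then, for every $i$ and $\theta$ and almost every $z_{-i}$,
$$
\int_{\max z_{-i}}^\infty\big(g(z,\theta)-\rho(z)\big)\phi(z_i-\theta)\,dz_i=0. \tag{5}
$$

*Proof.* For a Borel set $B$, define
$$
L_B(\mu)=\sum_i\int_{B\cap W_i}\big(g(z,\mu_i)-\rho(z)\big)e^{\mu\cdot z}\phi(z)\,dz .
$$
Call $B$ *balanced* if $L_B\equiv0$. By assumption $\mathbb R^N$ is balanced. We show that two kinds of cut preserve balance. Both use auxiliary exponentials on shrunken sectors, a device familiar from proofs of Hardy's uncertainty theorem [11]. Write $s=\sigma+\mathrm i\tau$.

**Step 1: cutting at a threshold.** *If $B$ is balanced and $g$ vanishes on $B\cap W_j\cap\{z_j\le c\}$, then $B\cap\{z_j>c\}$ is balanced.*

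Let $B^-=B\cap\{z_j\le c\}$ and $B^+=B\setminus B^-$. On $B^-$, the factor $g-\rho$ does not depend on $\mu_j$. Fix $\mu_{-j}$, put $\mu_j=-s$ and integrate out $z_{-j}$. This gives
$$
R(s):=e^{cs}L_{B^-}(\mu)=\int_0^\infty r(v)e^{sv}\,dv,\qquad |r(v)|\le\text{const}\cdot\phi(c-v).
$$
So $R$ is entire, is bounded on $\sigma\le0$, and is $O(e^{\sigma^2})$. For real $s\ge0$, the identity $R(s)=-e^{cs}L_{B^+}(\mu)$ shows that $R$ is bounded there too.

Consider $R(s)e^{\mathrm i\delta s^2}$ on the sector $0\le\tau\le\sigma/(2\delta)$, whose opening is less than $\pi/2$. On both edges it is bounded by a constant independent of $\delta$. Apply Phragmén–Lindelöf and let $\delta\downarrow0$. Then $R$ is bounded on the first quadrant, and by conjugation on the fourth. Thus $R$ is constant. It tends to zero as $s\to-\infty$, so $R\equiv0$. Hence $B^-$ and $B^+$ are balanced.

**Step 2: cutting along a tie.** *If $B\subset(c,\infty)^N$ is balanced, then so is $B\cap\{z_i>z_j\}$ for $i\ne j$.*

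Take $(i,j)=(1,2)$ and fix $\mu_3,\dots,\mu_N$. Set $u_l=z_l-c+1$ for $l=1,2$, and
$$
\Lambda(p,q)=e^{(c-1)(p+q)}L_{B\cap\{z_1>z_2\}}(-p,-q,\mu_3,\dots,\mu_N).
$$
Point 2 cannot win when $z_1>z_2$, and point 1 cannot win when $z_2>z_1$. Balance therefore gives two representations,
$$
\Lambda(p,q)=\int_{u_1>u_2>1}h_+(u,p)e^{-pu_1-qu_2}du=\int_{u_2>u_1>1}h_-(u,q)e^{-pu_1-qu_2}du. \tag{6}
$$
Here $|h_\pm|\le w(u)$, where $w$ is a constant multiple of a Gaussian density. In particular, $\Lambda$ is real analytic in each variable separately.

For $\operatorname{Re}a,\operatorname{Re}b>0$, define the absolutely convergent transform
$$
\Psi(a,b)=\frac1{\Gamma(a)\Gamma(b)}\int_0^\infty\!\!\int_0^\infty\Lambda(p,q)p^{a-1}q^{b-1}\,dp\,dq .
$$
Fix a real $\ell\ge1$ and put $E(s)=\Psi(\ell+s,\ell-s)$ for $|\sigma|<\ell$. Integrating over $q$ in the first representation gives
$$
E(s)=\frac1{\Gamma(\ell+s)}\int_{u_1>u_2>1}\int_0^\infty h_+(u,p)e^{-pu_1}p^{\ell+s-1}u_2^{\,s-\ell}\,dp\,du .
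$$
This formula extends $E$ holomorphically to $\sigma>-\ell$, with
$$
|E(s)|\le\frac{\Gamma(\ell+\sigma)}{|\Gamma(\ell+s)|}\int_{u_1>u_2>1}w(u)\Big(\frac{u_2}{u_1}\Big)^{\ell+\sigma}du. \tag{7}
$$
The second representation gives the mirror-image extension and bound on $\sigma<\ell$. So $E$ is entire.

For $\sigma\ge0$, the product formula for $\Gamma$ yields
$$
\log\frac{\Gamma(\ell+\sigma)}{|\Gamma(\ell+s)|}
=\frac12\sum_{n\ge0}\log\Big(1+\frac{\tau^2}{(\ell+\sigma+n)^2}\Big)
\le\frac12\int_\sigma^\infty\log\Big(1+\frac{\tau^2}{v^2}\Big)dv .
$$
Consequently, on the whole plane,
$$
|E(s)|\le\|w\|_1\exp\min\Big\{\frac{\tau^2}{2|\sigma|},\frac{\pi|\tau|}2\Big\}.
$$
The function $E(s)e^{\mathrm i\delta s}$ has exponential type. It is bounded by $\|w\|_1$ on the edges of the sector $\tau\ge2\delta|\sigma|$, whose opening is less than $\pi$. Phragmén–Lindelöf and $\delta\downarrow0$ bound $E$ on the upper half-plane, and conjugation bounds it on the lower one. Thus $E$ is constant. By (7) and dominated convergence, $E(\sigma)\to0$ as $\sigma\to\infty$. So $E\equiv0$.

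Varying $\ell$ shows that $\Psi$ vanishes on an open subset of $\mathbb R^2$, hence identically. Uniqueness of the Mellin transform gives $\Lambda=0$ a.e. on $(0,\infty)^2$. Analyticity in $q$ and then in $p$ gives $\Lambda\equiv0$ on $\mathbb R^2$.

**Step 3: isolating a winner.** Let $j$ be the anchor, and let $c$ be at most the constant in Definition 2.1. By Step 1, $\{z_j>c\}$ is balanced. On this set the winning response exceeds $c$, so Step 1 applies to each remaining coordinate in turn. Hence $(c,\infty)^N$ is balanced.

Applying Step 2 for every competitor of $i$ shows that $W_i\cap(c,\infty)^N$ is balanced. Let $c\to-\infty$ to conclude that $W_i$ is balanced. Finally, fix $\mu_i=\theta$ and apply completeness in $\mu_{-i}$. ∎

### A.2 Proof of Theorem 4.1

Since no query is repeated, we may draw a full table $Z\sim\mathcal N(f,I_M)$ and run the algorithm on it. Then $\{\mathcal V=S\}=\{Z_S\in A\}$. We must show that
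$$
F(\mu):=G(\mu)-(1-\alpha)\mathsf H\mathbf 1_A(\mu)
$$
vanishes.

Set $f=t$ outside $S$ and let $t\to\infty$. If $Z_S\notin A$, the algorithm queries a point outside $S$. Except with probability $o(1)$, such a point wins and $\Delta=t$. Exactness therefore gives
$$
1-\alpha-G(\mu)=\mathsf H\chi_t(\mu)+o(1),\qquad \chi_t(z)=\mathbf 1_{A^c}(z)\,\mathbb P(t\in C\mid Z_S=z).
$$
The function $\chi_t$ does not depend on $\mu$. For a weak-* subsequential limit $\chi$, we obtain
$$
F=\mathsf Hu,\qquad u=(1-\alpha)\mathbf 1_{A^c}-\chi,\qquad |u|\le\mathbf 1_{A^c}. \tag{8}
$$

Next fix $j\in S$ and let $\mu_j=t\to\infty$. Since $A$ is a finite union of polyhedra, $b(z_{-j})=\lim_{z_j\to\infty}\mathbf 1_A(z)$ exists everywhere. By (8),
$$
F(\mu)=\mathsf Hu'_t(\mu_{-j}),\qquad u'_t=\int u(z)\phi(z_j-t)\,dz_j .
$$
On the other hand, $j$ has the largest entry of $Z_S$ with probability tending to one, so
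$$
F(\mu)=\mathsf Hu''_t(\mu_{-j})+o(1),\qquad u''_t=\int\big(g(z,t)-(1-\alpha)\mathbf 1_A(z)\big)\phi(z_j-t)\,dz_j .
$$
Pointwise, $u'_t\to0$ on $\{b=1\}$ and $u''_t\to0$ on $\{b=0\}$. Every sequence $t\to\infty$ has a subsequence along which both functions converge weak-*. By completeness their limits agree, so both limits are zero. Thus
$$
\lim_{\mu_j\to\infty}F(\mu)=0\quad\text{for every }j\text{ and every }\mu_{-j}. \tag{9}
$$

Finally, fix $f$ outside $S$. By exactness, $-F$ is the sum of the corresponding functions for the other visited sets. Each of these sets omits a point of $S$, so (4) applies to $F$. Send $t_1,\dots,t_N$ to infinity one at a time. By (9), only the term $J=\emptyset$ remains, and so $F(\mu)=0$. ∎

### A.3 Proof of Theorem 4.2

By Theorem 4.1, Lemma A.1 applies with $\rho=(1-\alpha)\mathbf 1_A$. Identity (5) at $\theta=f(i)$ is the first claim.

For any $\theta$, identity (5) also says that rejecting when $\theta\notin C$ is a test of size $\alpha$ in the truncated normal family, for almost every $z_{-i}$. This family has a monotone likelihood ratio. By the Neyman–Pearson lemma, the most powerful such test against a mean $f(i)>\theta$ rejects for large $z_i$. That test defines $C^{\rm set,+}$. Integrating over $z_{-i}$ gives the second claim. ∎

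### A.4 Proof of Theorem 5.1

With repeated queries we cannot identify $\rho$, but we can still show that it has a special form. The next lemma says that a nonzero function of this form cannot vanish along the ties.

**Lemma A.2.** Let $\bar\rho(z)=\sum_{j=1}^Nr(z_{-j})$, where $r$ is bounded and symmetric. Suppose that, for some $\lambda_n\to\infty$,
$$
\int_0^\infty\bar\rho(\max v+\xi,v)\,\lambda_ne^{-\lambda_n\xi}\,d\xi\to0\quad\text{in }L^1_{\rm loc}(\mathbb R^{N-1}).
$$
Then $\bar\rho=0$ a.e.

*Proof.* Let $\mathcal B_p$ be the space of $L^\infty$ functions $h(t;v)$ on $\{(t,v)\in\mathbb R\times\mathbb R^p:v_l<t\text{ for all }l\}$ that are symmetric in $v$. Define $\mathsf U:\mathcal B_p\to\mathcal B_{p+1}$ and $\mathsf T:\mathcal B_{p+1}\to\mathcal B_p$ by
$$
\mathsf Uh(t;v)=\sum_lh(t;v_{-l}),\qquad
\mathsf Th(t;v)=\lim_n\int_0^\infty h(t+\xi;t,v)\lambda_ne^{-\lambda_n\xi}d\xi .
$$
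The limit is weak-* along a fixed free ultrafilter, so $\mathsf T$ is well defined and linear.

We have
$$
\mathsf Uh(t+\xi;t,v)=h(t+\xi;v)+\sum_lh(t+\xi;t,v_{-l}).
$$
Translations are continuous in $L^1$, and $\mathsf U$ is weak-* continuous. Hence $\mathsf{TU}=I+\mathsf{UT}$, with the convention $\mathsf{UT}=0$ on $\mathcal B_0$.

We claim that $c+\mathsf{UT}$ is injective on $\mathcal B_p$ for every $c>0$. This is clear for $p=0$. If $(c+\mathsf{UT})h=0$ with $p\ge1$, applying $\mathsf T$ gives $(c+1+\mathsf{UT})\mathsf Th=0$. By induction $\mathsf Th=0$, and then $h=0$.

Let $r_0\in\mathcal B_{N-2}$ be the restriction of $r$. As an element of $\mathcal B_{N-1}$, we have $\bar\rho(t;v)=r(v)+\mathsf Ur_0(t;v)$. Thus
$$
0=\mathsf T\bar\rho=r_0+\mathsf{TU}r_0=(2+\mathsf{UT})r_0 .
$$
So $r_0=0$, and $r=0$ a.e. by symmetry. ∎

**Lower bound.** Let $S$ be anchored, and fix $f$ outside $S$. Every trajectory with $\mathcal V\ne S$ omits a point of $S$, and its contribution to the coverage does not depend on $f$ at that point. By exactness, (4) applies to $G$.

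Take all $t_j=t$ and let $t\to\infty$. For $J\ne\emptyset$, the largest coordinate lies in $J$ with probability tending to one. Hence
$$
G(\mu^{J,\mathbf t})=\mathsf H\rho_{J,t}(\mu)+o(1),\qquad \rho_{J,t}=\int g(z,t)\phi(z_J-t\mathbf 1)\,dz_J .
$$
By (4) and compactness, $G=\mathsf H\rho$, where $\rho$ is a finite sum of bounded functions that each omit a coordinate. Lemma A.1 now gives (5).

Suppose that $\lambda_n\mathbb P_f(-\lambda_n\in C)\to0$ for some $f$ and some $\lambda_n\to\infty$. Fix $i$, put $z^*=\max z_{-i}$ and write $z_i=z^*+\xi$. Identity (5) at $\theta=-\lambda_n$ becomes
$$
\int_0^\infty g(z,-\lambda_n)\lambda_ne^{-\lambda_n\xi-z^*\xi-\xi^2/2}d\xi
=\int_0^\infty\rho(z)\lambda_ne^{-\lambda_n\xi-z^*\xi-\xi^2/2}d\xi. \tag{10}
$$
Call the left side $J_n(z_{-i})\ge0$. Once $\lambda_n\ge-\mu_i$, we have $e^{-\lambda_n\xi}\le e^{\mu_i\xi}$, and so
$$
\int J_n(z_{-i})\,\phi(z^*-\mu_i)\,\phi(z_{-i}-\mu_{-i})\,dz_{-i}\le\lambda_n\mathbb P_f(-\lambda_n\in C)\to0 .
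$$
Thus $J_n\to0$ in $L^1_{\rm loc}$. Removing the factor $e^{-z^*\xi-\xi^2/2}$ changes the right side of (10) by $o(1)$, locally uniformly in $z_{-i}$.

This holds for every $i$. Therefore the sum $\bar\rho$ of $\rho$ over all coordinate permutations satisfies the hypotheses of Lemma A.2, and $\bar\rho=0$. It follows that $N!\,G(\theta\mathbf 1)=\mathsf H\bar\rho(\theta\mathbf 1)=0$, so $g(\cdot,\theta)=0$ a.e. for every $\theta$. By Fubini's theorem, $|C|=0$ a.s. on $\{\mathcal V=S\}$. This event has positive probability, which is a contradiction.

The lower limit is therefore positive, and $\mathbb E_f|C|=\int\mathbb P_f(\theta\in C)\,d\theta=\infty$.

**Upper bound.** This is a boundary calculation of the kind used in [4]. The selection events are delimited by finitely many hyperplanes. Let $\delta$ be the smaller of 1 and the distance from $Y$ to these hyperplanes. Then $(Y_{\hat t}-\delta,Y_{\hat t}+\delta)\subset\mathcal Z$. With $\bar\Phi$ the standard normal tail, for $\theta<Y_{\hat t}-1$,
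$$
1-\Phi^{\mathcal Z}_\theta(Y_{\hat t})\le\frac{\bar\Phi(Y_{\hat t}-\theta)}{\bar\Phi(Y_{\hat t}-\delta-\theta)}\le e^{-\delta(Y_{\hat t}-1-\theta)}.
$$
The other tail is symmetric. So $\theta\in C^{\rm ADC}$ implies $\delta(|\theta-Y_{\hat t}|-1)\le\log(2/\alpha)$.

The density of $Y$ is at most a finite sum of Gaussian densities. Hence $\mathbb P_f(\delta\le\epsilon)=O(\epsilon)$ and $\mathbb P_f(|Y_{\hat t}|>|\theta|/2)=O(1/|\theta|)$. These two estimates give the bound. ∎

### A.5 Proof of Theorem 5.2

(a) Partition $\mathbb R$ into the two tails beyond $\pm q_{\alpha/4}$ and $K-2$ intervals of length $w=2q_{\alpha/4}/(K-2)$. Match these $K$ cells with the $(N-1)$-subsets of $\mathcal X\setminus\{x_1\}$. After observing $Y_1$, the algorithm queries the matching subset. Let $f(x_1)=0$, and make the other values so low that $\mathbb P_f(\hat x\ne x_1)\le\alpha/2$.

Let $|\theta|\le D:=(\log2)/w$, and let $f'$ equal $f$ except that $f'(x_1)=\theta$. Suppose $S$ corresponds to a bounded cell. Given $\mathcal V=S$, the density of the data under $f$ is at most $e^{|\theta|w}\le2$ times its density under $f'$. By Theorem 4.1,
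$$
\mathbb P_f(\theta\notin C,\ \hat x=x_1\mid\mathcal V=S)\le2\,\mathbb P_{f'}(\Delta\notin C\mid\mathcal V=S)=2\alpha .
$$
Adding the two tails and the event $\{\hat x\ne x_1\}$ gives $\mathbb P_f(\theta\notin C)\le3\alpha$. Thus $\mathbb E_f\big|[-D,D]\setminus C\big|\le6\alpha D$. Markov's inequality gives $\mathbb P_f(|C|<D)\le6\alpha$.

(b) Use the full table from A.2 and put $\delta=\epsilon/(4NK)$. Fix a pair $(S,i)$, condition on $Z_{S\setminus i}$ and let $\nu=\mathcal N(f(i),1)$. With probability at most $4\delta$, the value $Z_i$ lies in $\mathcal Z$ and leaves $\nu$-mass at most $2\delta$ of $\mathcal Z$ on one of its sides. There are at most $NK$ pairs. So, with probability at least $1-\epsilon$, both sides have mass above $2\delta$ for the selected pair.

On this event, $\nu(\mathcal Z\cap(-\infty,Z_i-\delta])\ge\delta$, because $\nu$ has density below 1. For $\theta=f(i)-D$ with $D>0$, exponential tilting gives
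$$
1-\Phi_\theta^{\mathcal Z}(Z_i)\le e^{-D\delta}/\delta .
$$
This is less than $\alpha/2$ when $D>\delta^{-1}\log\frac{2}{\alpha\delta}$. The upper endpoint is bounded in the same way. ∎

### A.6 Proof of Proposition 2.1

For GP-UCB, put $v=k(x,x_1)\in[0,1]$. The first score is
$$
a_1(x)=\tfrac12y_1v+\kappa\sqrt{1-v^2/2}. \tag{11}
$$
If $y_1\le0$, it is strictly decreasing in $v$, so $x_2\in\mathcal F$. Any set of $N$ distinct points that avoids $\mathcal F$ and is visited with positive probability is therefore anchored at $x_1$.

(a) The responses $y_1=2\lambda$ and $y_t=\lambda k(x_t,x_1)$ for $t\ge2$ keep the posterior mean equal to $\lambda k(\cdot,x_1)$. With positive probability, all responses are within 1 of these values. There are finitely many query histories, so each score then differs from $\lambda k(\cdot,x_1)$ by at most a constant independent of $\lambda$. For large $\lambda$, every point outside $\mathcal F$ other than $x_1$ scores above every point of $\mathcal F$. Since $N\le M-|\mathcal F|$, the run avoids $\mathcal F$.

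(b) Here $\mathcal F$ consists of corners. It suffices to show that every sequence $m\to\infty$ has a subsequence along which $N$ distinct interior points are visited with positive probability. Let $c_n$ be the posterior covariance. Write $\hat f_n=\hat f_{n-1}+t_nc_{n-1}(\cdot,x_n)$, where $t_n$ is an increasing affine function of $y_n$ given the past.

The score (11) is strictly concave in $v$, and $y_1$ can place its maximizer anywhere in $(0,1)$. Fix a small $\epsilon>0$. We can thus choose $x_2$, selected on a uniformly bounded set of $y_1$ of positive measure, with $\|x_2-x_1\|\to\epsilon$. Pass to a subsequence along which $x_2$ converges.

In this paragraph, evaluate everything at the limits of $x_1$ and $x_2$. The function
$$
b=c_1(\cdot,x_2)=k(\cdot,x_2)-\tfrac12k(x_1,x_2)k(\cdot,x_1)
$$
tends to $\frac12k(\cdot,x_1)$ in $C^2$ as $\epsilon\to0$. For small $\epsilon$ it therefore has a unique maximizer $x^*$, which is interior. Its gradient is nonzero at $x_1$ and at $x_2$, so $x^*$ differs from both. Since $s_1^2-s_2^2$ is a multiple of $b^2$,
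$$
\nabla s_2^2(x^*)=\nabla s_1^2(x^*)\ne0 .
$$
If $x_3=\dots=x_n=x^*$, then $c_{n-1}(\cdot,x_n)$ is a positive multiple of $c_2(\cdot,x^*)$. The gradient of the latter at $x^*$ is $\frac12\nabla s_2^2(x^*)$.

By continuity there are a coordinate $l$, a constant $\beta>0$ and an interior closed ball $B$ around $x^*$ with the following properties for large $m$. The ball excludes $x_1$ and $x_2$, and
$$
|\partial_lc_{n-1}(x,x_n)|\ge\beta\quad\text{whenever }3\le n<N\text{ and }x,x_3,\dots,x_n\in B .
$$

Take $t_2\in(\lambda,\lambda+1)$ and $t_n\in(0,1)$ for $n\ge3$. Each score $a_n$ with $n\ge2$ differs from $\lambda c_1(\cdot,x_2)$ by at most a constant independent of $\lambda$ and $m$. For a fixed large $\lambda$ and all large $m$, the queries $x_3,\dots,x_N$ therefore lie in $B$.

Because $s_n^2\ge1/(n+1)$, the scores have second derivatives bounded uniformly in $m$. A grid maximizer $x\in B$ must then satisfy $|\partial_la_n(x)|=O(1/m)$. For $n\ge3$, this derivative is affine in $t_n$, with slope at least $\beta$ in absolute value. So each earlier query can be repeated only for $t_n$ in an interval of length $O(1/m)$. For large $m$, a set of $t_n$ of measure at least $1/2$ gives a new point at every step. Fubini's theorem completes the argument.

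(c) Label the initial points so that $x_1$ has the larger first coordinate. If $y_2>y_1$, the score is strictly decreasing in the first coordinate, so $x_3$ lies on the face where that coordinate is zero. On any visited set that avoids this face, $x_2$ can never win.

With positive probability, each response differs from the first coordinate of its query by less than half a grid step. Every point of the upper group then has first coordinate at least that of every point of the lower group, and these coordinates are not all equal. The derivative of the log score in the first coordinate is a positive multiple of the difference between the two kernel-weighted group means. It is therefore positive.

Each query is thus the last unqueried point of its grid line in the first coordinate direction. Since $m>N$, the run never reaches the zero face, and its visited set is anchored. ∎
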